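# The Number of Exemplars Needed to Mimic Prototype and Causal Theories of Categorization

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Three kinds of theory compete to explain how people judge whether a new case belongs to a category. Exemplar theories sum the similarities of the case to stored instances (Medin & Schaffer, 1978; Nosofsky, 1986). Prototype, or feature matching, theories compare it with one summary representation (Minda & Smith, 2002). Causal model theories ask how probable it is under a Bayesian network (Rehder, 2003). Danks (2004, 2007) translated all three into probabilistic models so that they could be compared, and showed that feature matching and causal models overlap without either containing the other. His results do not say when an exemplar model with a given memory can agree with either rival.

Without a limit on memory the question is empty, since an exemplar model that stores every possible case can produce any ratings. We need to know *how many* exemplars it takes. This question also bears on a long dispute about response scaling, the exponent $\gamma$ used to turn similarities into choices. Smith & Minda (1998) objected that $\gamma$ lets an exemplar model imitate a prototype model, and Nosofsky & Zaki (2002) defended its use.

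The main result here (Theorem 3) covers every theory whose interactions have bounded order. If $n$ features take part in interactions, then reproducing the theory's choice probabilities takes $2^{\Theta(n)}$ exemplars. This holds for all parameter values and every $\gamma$. For the ratings that Danks studied, I find the optimal exponents: $2^{n/3}$ for feature matching models, and $2^{n/(p+1)}$ for causal models with at most $p$ parents per feature. I also determine which feature matching models of bounded strength can be approximated with subexponential memory. Finally, for sparse models, I show that response scaling reduces the memory needed for approximate imitation to its $\gamma$-th root, up to constants in the exponent and a polynomial factor.

Earlier formal comparisons established equivalences in special cases or in large-sample limits (Nosofsky, 1990; Ashby & Maddox, 1993; Ashby & Alfonso-Reese, 1995), or examined mimicry numerically in particular designs (Myung, Pitt, & Navarro, 2007). I know of no earlier general lower bound on the number of exemplars. The closest mathematical work concerns mixtures of arbitrary product distributions. Montúfar (2013) bounds the number of components needed for the worst member of an interaction family, and Eldan & Gross (2018) approximate mean-field models by such mixtures. Counting product components cannot yield our bounds, however. The model in which all pairs of $m$ features interact equally and positively is a mixture of $m+1$ products, by its latent variable representation (Marsman, *et al*., 2018) and Carathéodory's theorem. It still needs exponentially many exemplars, because the exemplars of a category share their similarity parameters.

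## 2. Exemplar Models of Feature Matching and Causal Ratings

This section concerns ratings for a single category, first exact and then approximate. A case is a vector $x\in\{-1,1\}^m$, and $x^T$ is $x$ with the features in $T$ reversed. Ratings are positive functions on cases, defined up to a constant factor. An *exemplar model* has the form

$$F(x)=\sum_{e\in\mathcal E}W_e\,\mathrm{sim}(x,e),\qquad \mathrm{sim}(x,e)=\prod_{i:\,x_i\ne e_i}s_i ,$$

where $\mathcal E$ is a nonempty set of cases and all $W_e$ and $s_i$ are positive. We let the modeler choose the exemplars freely, so the lower bounds apply to every training set.

Every real function on cases is a unique multilinear polynomial. Call its degree the *order* of the function, and say that a feature *interacts* if it occurs in a monomial of degree at least two. For ratings, these terms refer to the logarithm. Danks's *feature matching models* are the ratings of order at most two:

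$$S(x)\propto\exp\Big(\sum_i h_ix_i+\sum_{i<j}J_{ij}x_ix_j\Big).$$

In his parameters, $J_{ij}=J_{ji}=-\frac14\log s_{ij}$ for $i<j$, and we set $J_{ii}=0$. A *causal model* is a strictly positive distribution given by a Bayesian network on the features, with no hidden variables. If no feature has more than $p\ge 1$ parents, its order is at most $p+1$. (The Appendix contains the proofs of all results.)

> **Theorem 1:** Let $R$ be ratings with $n$ interacting features, and let $F\propto R$ be an exemplar model with $r$ exemplars.
>
> (a) If $R$ is a feature matching model, then $r\ge2^{n/3}$. Equality requires the interacting pairs to form disjoint triangles.
>
> (b) If $R$ is a causal model with at most $p$ parents per feature, then $r\ge2^{n/(p+1)}$.
>
> Each bound is attained by some $R$ whenever its exponent is an integer. For every $R$, $2^n$ exemplars suffice.

In particular, the theories can be separated by a set of stimuli whose size does not depend on $m$.

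> **Corollary 1:** If a feature matching model has more than $3\log_2r$ interacting features, then there is one set of at most $4r^3$ cases on which no exemplar model with at most $r$ exemplars is proportional to it.

For approximation, the strength of the interactions matters. Say that $F$ *$\varepsilon$-approximates* $S$ if, after rescaling, $|\log F-\log S|\le\varepsilon$ on every case. Define

$$w_i=\sum_j|J_{ij}|,\qquad \omega=\frac1m\sum_iw_i .$$

> **Theorem 2:** There are absolute constants $c,C>0$ such that, for every feature matching model $S$:
>
> (a) If all $w_i\le L$ and $\varepsilon\le c\omega$, then any exemplar model that $\varepsilon$-approximates $S$ has at least $\frac12\exp\big(c\,\omega m/(1+L)\big)$ exemplars.
>
> (b) For $0<\varepsilon\le1$, some exemplar model with at most $Cm\varepsilon^{-2}\exp(C\sqrt\omega\,m)$ exemplars $\varepsilon$-approximates $S$.

Thus a sequence of models with uniformly bounded $w_i$ can be approximated to every fixed precision with $e^{o(m)}$ exemplars if and only if $\omega\to0$. The signs and arrangement of the interactions play no role in this criterion.

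## 3. Choices and Response Scaling

Choices reveal only ratios of similarities, so errors in two exemplar models might cancel. Let categories $A$ and $B$ have exemplar models $F_A$ and $F_B$, with $r\ge2$ exemplars in total. We allow them different $s$-parameters. The standard response rule chooses $A$ with probability $F_A^\gamma/(F_A^\gamma+F_B^\gamma)$, where $\gamma>0$ and any response bias is absorbed into the weights. The log odds are

$$D(x)=\gamma\big(\log F_A(x)-\log F_B(x)\big).$$

Let $q$ be the log odds predicted by a rival theory. Its order is at most one for simple prototypes, two for feature matching models, and $p+1$ for causal models. The main theorem says that neither cancellation nor response scaling avoids exponential memory.

> **Theorem 3:** For every $d$ there is $c_d>0$ such that, if $q$ has order at most $d$ and $n$ interacting features, then $D=q$ implies $r\ge2^{c_dn}$, whatever the value of $\gamma$. For every $q$ and $\gamma$, $2^n+1$ exemplars suffice.

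Simple prototype models have no interactions, but the proof constrains their imitation as well. Every stored instance must lie close to its prototype.

> **Corollary 2:** Suppose the categories share parameters $s_i\le1$, and $D(x)=h_0+\sum_ih_ix_i$. Then each exemplar $e$ of $A$ has $h_ie_i<0$ for at most $18\log_2r$ features, and symmetrically for $B$.

Response scaling does help with approximation. We measure error in log odds. A discrepancy of $t$ in log odds amounts to a difference of $\tanh(|t|/4)$ in choice probability under the most revealing common response bias. Let

$$a(q)=\max_{x,\ U\cap V=\varnothing}\big|q(x)-q(x^U)-q(x^V)+q(x^{U\cup V})\big|$$

be the largest interaction contrast in any $2\times2$ design. Next, choose any reference case, let $y_i\in\{0,1\}$ indicate disagreement with it on feature $i$, and write $q$ as a polynomial in $y$. Let $b(q)$ be the sum of the absolute coefficients of the nonlinear terms.

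> **Theorem 4:** Let $q$ have order at most $d$, and suppose that reversing one feature changes $q$ by at most $L$.
>
> (a) There is $c_d>0$, depending only on $d$, such that $\max_x|D-q|\le c_d\,a(q)$ implies $\log r\ge c_d\,a(q)/(\gamma+L)$.
>
> (b) For $\gamma\ge1$ and $0<\varepsilon\le1$, one can achieve $\max_x|D-q|\le\varepsilon$ with $r\le Cm(\gamma/\varepsilon)^2e^{b(q)/\gamma}$, where $C$ is absolute. The categories can share their $s$-parameters if linear terms are also counted in $b(q)$.

> **Corollary 3:** Suppose also that the nonlinear coefficients of $q$ all have the same sign, or that no feature occurs in more than $\Delta$ nonlinear terms. There is $c>0$, depending only on $d,L,\Delta$, such that for $\gamma\ge1$ and $0<\varepsilon\le\min(1,c\,b(q))$, the least $r$ achieving error $\varepsilon$ satisfies
> $$c\,\frac{b(q)}\gamma\le\log r\le\frac{b(q)}\gamma+\log\frac{Cm\gamma^2}{\varepsilon^2}.$$

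For example, suppose that neighboring features in a chain interact with a fixed strength. Exact imitation takes $2^{\Theta(m)}$ exemplars for every $\gamma$. Approximate imitation takes $e^{\Theta(m/\gamma)}$, up to the polynomial factor, and so becomes possible with polynomial memory when $\gamma$ reaches order $m/\log m$.

## 4. Conclusion

An exemplar model can coincide with a theory of bounded order only when the number of interacting features is logarithmic in its memory. This gives quantitative content to Danks's suggestion that learners move from exemplars to feature matching and then to causal models: the later representations express compactly what the first cannot. The results also support part of each position on response scaling. No value of $\gamma$ removes the exponential cost of exact equivalence, but a large value makes close imitation cheap.

Several limits remain. The constant in Theorem 3 is very small, and I have not determined its true dependence on $d$. For dense interactions of mixed sign, $a(q)$ can be much smaller than $b(q)$, and Theorem 4 leaves a gap. The construction for Theorem 4(b) uses very small $s$-parameters. Finally, the lower bounds do not cover exemplar fragments, or approximation of choice probabilities at a single fixed bias.

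## References

Ashby, F. G., & L. A. Alfonso-Reese. 1995. "Categorization as Probability Density Estimation." *Journal of Mathematical Psychology*, 39: 216-233.

Ashby, F. G., & W. T. Maddox. 1993. "Relations between Prototype, Exemplar, and Decision Bound Models of Categorization." *Journal of Mathematical Psychology*, 37: 372-400.

Clegg, M., J. Edmonds, & R. Impagliazzo. 1996. "Using the Groebner Basis Algorithm to Find Proofs of Unsatisfiability." *Proceedings of STOC*.

Danks, D. 2004. "Psychological Theories of Categorization as Probabilistic Models." Technical report, Carnegie Mellon University.

Danks, D. 2007. "Theory Unification and Graphical Models in Human Categorization." In A. Gopnik & L. Schulz, eds. *Causal Learning*. Oxford: Oxford University Press.

Dobrushin, R. L. 1996. "Estimates of Semi-invariants for the Ising Model at Low Temperatures." *AMS Translations, Series 2*, 177: 59-81.

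Donoho, D. L., & P. B. Stark. 1989. "Uncertainty Principles and Signal Recovery." *SIAM Journal on Applied Mathematics*, 49: 906-931.

Eldan, R., & R. Gross. 2018. "Decomposition of Mean-field Gibbs Distributions into Product Measures." *Electronic Journal of Probability*, 23.

Langberg, M., & L. J. Schulman. 2010. "Universal ε-approximators for Integrals." *Proceedings of SODA*.

Marsman, M., *et al*. 2018. "An Introduction to Network Psychometrics: Relating Ising Network Models to Item Response Theory Models." *Multivariate Behavioral Research*, 53: 15-35.

Medin, D. L., & M. M. Schaffer. 1978. "Context Theory of Classification Learning." *Psychological Review*, 85: 207-238.

Minda, J. P., & J. D. Smith. 2002. "Comparing Prototype-based and Exemplar-based Accounts of Category Learning and Attentional Allocation." *Journal of Experimental Psychology: Learning, Memory, and Cognition*, 28: 275-292.

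Montúfar, G. 2013. "Mixture Decompositions of Exponential Families Using a Decomposition of Their Sample Spaces." *Kybernetika*, 49: 23-39.

Myung, J. I., M. A. Pitt, & D. J. Navarro. 2007. "Does Response Scaling Cause the Generalized Context Model to Mimic a Prototype Model?" *Psychonomic Bulletin & Review*, 14: 1043-1050.

Nisan, N., & M. Szegedy. 1994. "On the Degree of Boolean Functions as Real Polynomials." *Computational Complexity*, 4: 301-313.

Nosofsky, R. M. 1986. "Attention, Similarity, and the Identification-categorization Relationship." *Journal of Experimental Psychology: General*, 115: 39-57.

Nosofsky, R. M. 1990. "Relations between Exemplar-similarity and Likelihood Models of Classification." *Journal of Mathematical Psychology*, 34: 393-418.

Nosofsky, R. M., & S. R. Zaki. 2002. "Exemplar and Prototype Models Revisited." *Journal of Experimental Psychology: Learning, Memory, and Cognition*, 28: 924-940.

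Rehder, B. 2003. "A Causal-model Theory of Conceptual Representation and Categorization." *Journal of Experimental Psychology: Learning, Memory, and Cognition*, 29: 1141-1159.

Smith, J. D., & J. P. Minda. 1998. "Prototypes in the Mist: The Early Epochs of Category Learning." *Journal of Experimental Psychology: Learning, Memory, and Cognition*, 24: 1411-1436.

## Appendix

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the order and may change from line to line. Write $\partial_ig=\frac12(g|_{x_i=1}-g|_{x_i=-1})$.

If $s_i>1$, we can invert $s_i$ and reverse feature $i$ in every exemplar, which only rescales $F$. If $s_i=1$, we can give all exemplars the same value of feature $i$ and merge duplicates. So we assume $\beta_i=-\frac12\log s_i\ge0$, and that $F$ is a positive combination of the distinct functions $\exp(\sum_i\beta_ie_ix_i)$. These are linearly independent, because any two distinct functions $e^{\theta x},e^{\theta'x}$ form a basis for the functions on $\{-1,1\}$. Say that a feature *varies* if the exemplars do not all agree on it. We use three facts.

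**(F1)** Fixing or summing out some features gives an exemplar model whose exemplar set is the projection of $\mathcal E$. The weights are positive, so nothing cancels.

**(F2)** We have $|\partial_i\log F|\le\beta_i$, strictly if $i$ varies. Indeed, $F=e^{\beta_ix_i}F'+e^{-\beta_ix_i}F''$, where $F',F''\ge0$ do not involve $x_i$ and are both positive if $i$ varies. A feature that does not vary factors out of $F$, and so does not interact.

**(F3)** Say that $e$ *leads* at $x$ if its term in $F(x)$ is largest, allowing ties. If $e$ leads at $e^T$, then it leads at $e^U$ for every $U\subseteq T$. This is because restoring feature $i$ multiplies its term by $1/s_i$ and no term by more.

### Proofs of Rating Theorems

**Theorem 1:** Exact imitation takes at least $2^{n/3}$ exemplars for feature matching models and $2^{n/(p+1)}$ for causal models. These bounds are sharp, and $2^n$ exemplars always suffice.

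We need two lemmas. The first is an uncertainty principle of the kind proved by Donoho & Stark (1989).

**Lemma 1:** Suppose a nonzero function on $\{-1,1\}^k$ is a linear combination of $t$ functions $e^{\alpha\cdot x}$ with $\alpha\in\prod_j\Theta_j$, and also of $t'$ such functions with $\alpha\in\prod_j\Theta'_j$. If $\Theta_j$ and $\Theta'_j$ are disjoint and have size at most $K$ for every $j$, where $K\ge2$, then $tt'\ge(K/(K-1))^k$.

*Proof of Lemma 1:* The case $k=0$ is trivial. Let $\theta$ and $\theta'$ be the most frequent last exponents in the two expansions. The linear functionals on the last coordinate that annihilate $e^{\theta x_k}$ and $e^{\theta'x_k}$ are independent, so one of them leaves the function nonzero. Applying it removes at least a $1/K$ fraction of one expansion and adds no terms to the other. Now use induction. ■

A *$U$-fiber* is a nonempty set consisting of all exemplars with given values outside $U$.

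**Lemma 2:** Suppose that $i\in U$ varies and $f_i=\partial_i\log F$ depends only on features in $U$. Then every $U$-fiber has at least two members. If $F$ has order at most two and $U$ consists of $i$ and the $k$ features with $J_{ij}\ne0$, then every $U$-fiber also has at least $2^{k/2}$ members.

*Proof of Lemma 2:* Group the terms of $F$ by fiber. Each fiber contributes a positive function $H(x_U)$ times an exponential in the other features. These exponentials are independent, so the identity $F|_{x_i=1}=e^{2f_i}F|_{x_i=-1}$ gives, for each fiber,

$$H|_{x_i=1}=e^{2f_i}H|_{x_i=-1}.$$

A one-member fiber would force $|f_i|=\beta_i$, contrary to (F2).

In order two, $f_i=h_i+\sum_jJ_{ij}x_j$. A fiber of size $t$ therefore gives two expansions of one function, each with at most $t$ terms. Their exponents at $j$ are $\pm\beta_j$ and $2J_{ij}\pm\beta_j$. Each such $j$ interacts, and hence varies. Since $2J_{ij}$ is a difference of two values of $f_j$, (F2) gives $0<|J_{ij}|<\beta_j$. The exponent sets are thus disjoint, and Lemma 1 gives $t^2\ge2^k$. ■

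*Proof of Theorem 1:* (a) We show by induction that $v$ varying features require $2^{v/3}$ exemplars. This suffices because $v\ge n$. The case $v=0$ is trivial. Otherwise take a varying feature $i$, and let $U$ consist of $i$ and its $k$ neighbors in the graph of interacting pairs. Fixing $x_U$ leaves a model of order at most two with $v-k-1$ varying features. By (F1) and induction, there are at least $2^{(v-k-1)/3}$ fibers. By Lemma 2, each has size at least

$$\max(2,2^{k/2})\ge2^{(k+1)/3},$$

which proves the bound.

The last inequality is strict unless $k=2$. So $r=2^{n/3}$ requires every varying feature to have two neighbors, both in the original model and in each reduced model. The graph is then a union of cycles. None is longer than three, since removing $U$ from it would leave a path.

(b) Order the features with parents first, and start with $V=\varnothing$. While some varying feature lies outside $V$, let $i$ be the last such feature, and let $U$ consist of $i$ and its parents outside $V$. Sum out all features later than $i$, and fix the remaining features of $V$. The result has as many exemplars as the projection of $\mathcal E$ off $V$, since the summed features outside $V$ do not vary. In this model the odds for $x_i$ depend only on its unfixed parents. By Lemma 2, replacing $V$ by $V\cup U$ at least halves the size of the projection. Each step adds at most $p+1$ features to $V$, so there are at least $n/(p+1)$ steps.

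For sharpness, divide the features into blocks of size $p+1$, and take the product over blocks of $\cosh(\sum_{i\in\text{block}}x_i)$. This is an exemplar model with $2^{n/(p+1)}$ exemplars in which every feature interacts. It is also a causal model with a complete acyclic graph on each block. For blocks of size three it has order two, since an even function of three signs has degree at most two. (This is the classical star-triangle relation.)

For the upper bound, store all $2^n$ patterns of the interacting features. As their $s_i$ tend to zero, the similarity matrix tends to the identity, so the weights that solve $F=R$ are eventually positive. Each other feature contributes a factor $e^{h_ix_i}$, which is supplied by a common exemplar value and $\beta_i=|h_i|$. ■

*Proof of Corollary 1:* Add interacting pairs one at a time until they cover more than $3\log_2r$ features. They then cover at most $3\log_2r+2$. Vary these features, fix the others, and apply (F1) and Theorem 1(a). ■

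**Theorem 2:** Approximation within $c\omega$ takes at least $\frac12e^{c\omega m/(1+L)}$ exemplars, and $Cm\varepsilon^{-2}e^{C\sqrt\omega m}$ suffice for error $\varepsilon$.

The next lemma serves the lower bound. The two after it serve the upper bound.

**Lemma 3:** Let $u$ be a homogeneous multilinear polynomial of degree $k$ on $[0,1]^m$, with $\max|u|=N$ and all first partial derivatives bounded in absolute value by $L$. Let $T$ be a uniformly random subset of the coordinates. Except with probability $ke^{-cN/L}$, some $y\in\{0,1\}^m$ supported in $T$ has $|u(y)|\ge cN$.

*Proof of Lemma 3:* Let $M$ be the symmetric $k$-linear form of $u$, given by the polarization identity

$$k!\,M(y^1,\dots,y^k)=\sum_{I\subseteq[k]}(-1)^{k-|I|}u\Big(\sum_{t\in I}y^t\Big).$$

Polarizing the partial derivatives shows that $|M(1_{\{i\}},y^2,\dots,y^k)|\le CL$ for all $y^t\in[0,1]^m$. Changing sign if necessary, take a vertex with $u=N$. Split its support at random into $k$ blocks. The expectation of $M(1_{B_1},\dots,1_{B_k})$ is $N/k^k$, so we can fix disjoint blocks attaining at least this value.

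Now process the blocks in turn. At step $t$, the current value of $M$ is a sum over $i\in B_t$ of coefficients of size at most $CL$. Keep only those $i$ that lie in $T$ and have positive coefficient. The set $T\cap B_t$ is independent of the earlier steps. By the Chernoff bound, at least a quarter of the value survives, except with probability $e^{-cN/L}$. After $k$ steps all blocks lie in $T$ and $M\ge N/(4k)^k$. The polarization identity then supplies $y$. ■

The next lemma is the sensitivity sampling of Langberg & Schulman (2010).

**Lemma 4:** Let $G=\sum_aG_a$ be positive on cases, with $G_a\ge0$ and $\Lambda=\sum_a\max_xG_a(x)/G(x)$. For $0<\delta\le1$, some positive combination of at most $Cm\Lambda/\delta^2$ of the $G_a$ is everywhere within a factor $e^\delta$ of $G$.

*Proof of Lemma 4:* Sample $a$ with probability $\pi_a=\Lambda^{-1}\max_xG_a/G$. For each $x$, the variable $G_a(x)/(\pi_aG(x))$ has mean one and lies in $[0,\Lambda]$. Average independent samples, and apply the Chernoff bound and a union bound over the $2^m$ cases. ■

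**Lemma 5:** Let $S$ be a feature matching model with $\sum_j|J_{ij}|\le w_i$. Suppose $\eta>0$ and, for all $i$, $\sigma_i=\eta+48w_i/\eta\le1$ and $\beta_i\ge|h_i|+\sigma_i$. Then $S$ is an exemplar model with parameters $\beta_i$.

*Proof of Lemma 5:* Up to a positive factor, the coefficient of $\mathrm{sim}(\cdot,e)$ in $S$ is $\sum_xS(x)\prod_ie_ix_i\exp(\beta_ie_ix_i)$. Put

$$t_{ij}=\tanh J_{ij},\qquad\mu_i=e_i\coth(\beta_i+e_ih_i),\qquad M_i=2/\sigma_i\ge|\mu_i|.$$

Let $\langle\cdot\rangle$ be the linear functional on functions of cases with $\langle\prod_{i\in A}x_i\rangle=\prod_{i\in A}\mu_i$. For sets of features $A\subseteq V$, define

$$Z(V,A)=\Big\langle\prod_{i\in A}x_i\prod_{i<j\text{ in }V}(1+t_{ij}x_ix_j)\Big\rangle.$$

Since $\sinh(\beta_i+e_ih_i)>0$, the coefficient has the sign of $Z([m],\varnothing)$. We use an induction on $|V|$, in the manner of Dobrushin (1996), to prove

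$$Z(V,\varnothing)>0,\qquad |Z(V,A)|\le Z(V,\varnothing)\prod_{i\in A}3M_i .$$

This is trivial for empty $V$. For $v\in V$ and $V'=V\setminus\{v\}$, expanding the factors that contain $v$ gives

$$Z(V,A)=\sum_{B\subseteq V'}\Big(\prod_{j\in B}t_{vj}\Big)\big\langle x_v^{|B|+1_{v\in A}}\big\rangle\,Z\big(V',(A\setminus\{v\})\triangle B\big).$$

The middle factor is $1$ or $\mu_v$. Since $\sum_j3M_j|t_{vj}|\le6w_v/\eta\le\sigma_v/8$, the number $\theta=\prod_j(1+3M_j|t_{vj}|)-1$ is at most $\sigma_v/4=1/(2M_v)$. Hence

$$Z(V,\varnothing)\ge(1-M_v\theta)Z(V',\varnothing)\ge\tfrac12Z(V',\varnothing)>0.$$

For nonempty $A$, choose $v\in A$. Then $|Z(V,A)|\le M_v(1+\theta)Z(V',\varnothing)\prod_{i\in A\setminus\{v\}}3M_i$, and $2(1+\theta)\le3$ completes the induction. ■

*Proof of Theorem 2:* (a) Since $\max|\partial_i\log S|=|h_i|+w_i$, (F2) gives $\beta_i\ge|h_i|+w_i-\varepsilon$. Some exemplar $e$ leads at $e^T$ for at least a $1/r$ fraction of the sets $T$. For those sets, $F(e^T)\le rF(e)\exp(-2\sum_{i\in T}\beta_i)$, and so

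$$2\sum_{i\in T}\beta_i-\log r\le\log\frac{S(e)}{S(e^T)}+2\varepsilon\le2\sum_{i\in T}\Big(|h_i|+\sum_{j\notin T}|J_{ij}|\Big)+2\varepsilon.$$

It follows that $2\sum_{i,j\in T}|J_{ij}|\le\log r+4\varepsilon m$. Apply Lemma 3 to $u=\sum_{i,j}|J_{ij}|y_iy_j$, whose maximum is $\omega m$. Either $1/r\le2e^{-c\omega m/L}$, or one of these sets gives $c\omega m\le\log r+4\varepsilon m$. Both alternatives imply (a) when $\varepsilon/\omega$ is a small enough constant.

(b) By the upper bound in Theorem 1, we may assume $0<\omega\le1$. Set $\eta=\sqrt\omega$ and $\sigma_i=\eta+48w_i/\eta$, so that $\sum_i\sigma_i=49\eta m$. Call $i$ *heavy* if $\sigma_i>1$. There are at most $49\eta m$ heavy features. For the others, set $\beta_i=|h_i|+w_i+\sigma_i$.

Fix values $z$ for the heavy features. Up to scale, the remaining model is $S_z=\exp(h'\cdot x+u(x))$, with $|h_i'-h_i|\le w_i$ and quadratic part $|u|\le\omega m$. Lemma 5 writes it as $\sum_eW_e\,\mathrm{sim}(x,e)$ with positive weights. Since $\mathrm{sim}(x,e')\ge\mathrm{sim}(x,e)\,\mathrm{sim}(e,e')$, we have $S_z(x)\ge\mathrm{sim}(x,e)S_z(e)$. The quantity in Lemma 4 therefore satisfies

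$$\Lambda\le\sum_e\frac{W_e}{S_z(e)}\le \exp(\omega m)\sum_eW_e\exp(-h'\cdot e).$$

Let $x^*$ minimize $h'\cdot x$. Then $\mathrm{sim}(x^*,e)\ge\exp\big(-h'\cdot e-\sum_i(2\beta_i-|h'_i|)\big)$, while $S_z(x^*)\le\exp(\omega m-\sum_i|h_i'|)$. Hence

$$\log\Lambda\le2\omega m+2\sum_i(\beta_i-|h_i'|)\le C\eta m.$$

Apply Lemma 4 with $\delta=\varepsilon/2$ for each $z$, append $z$ to the selected exemplars, and restore the scale factors. As the $s_i$ of the heavy features tend to zero, the sum of these models converges on each slice $z$ to the approximation for that slice. Small positive values therefore give error at most $\varepsilon$, with at most $2^{49\eta m}\cdot Cm\varepsilon^{-2}e^{C\eta m}$ exemplars. ■

### Proofs of Choice Theorems

**Theorem 3:** If $D$ has order at most $d$ and $n$ interacting features, then $r\ge2^{c_dn}$. Conversely, $2^n+1$ exemplars suffice.

Let $g=\log F_A-\log F_B$ and $f_j=\partial_jg$. We may assume $d\ge2$. The *neighbors* of $j$ are the features on which $f_j$ depends. This relation is symmetric, and a feature interacts just when it has a neighbor. Lemmas 6 and 7 bound the number of features with few neighbors, and Lemma 8 bounds the rest. The greedy step in Lemma 6 follows the size-degree argument of Clegg, Edmonds, & Impagliazzo (1996).

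**Lemma 6:** Suppose $\sum_{\alpha\in\mathcal A}c_\alpha e^{\alpha\cdot x}=\sum_{\alpha\in\mathcal A'}c'_\alpha e^{\alpha\cdot x}$ on $\{-1,1\}^k$, with nonzero coefficients. Suppose that each of $\mathcal A,\mathcal A'$ has at most $r$ members, where $r\ge2$, and takes at most two values in each coordinate. Then each $\alpha\in\mathcal A$ differs from some member of $\mathcal A'$ in at most $k/10+16\log_2r$ coordinates.

*Proof of Lemma 6:* Each side is an expansion in a product basis, once we add an unused second exponent where necessary. Call a left-hand term *far* if it differs from $\alpha$ in more than $k/20$ coordinates. While far terms remain, there is a coordinate on which at least $1/20$ of them differ from $\alpha$. Apply there the functional that annihilates the other left-hand basis function. After using at most $20\log r+1$ coordinates, we have a nonzero function $H$ with no far terms. Its expansion in the right-hand basis uses only projections of members of $\mathcal A'$.

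Call a remaining coordinate $j$ *foreign* if $\alpha_j$ is neither of the right-hand exponents. Choose a left-hand term of $H$ whose set $M$ of disagreements with $\alpha$ is maximal under inclusion. At each foreign $j\notin M$, apply either of the two functionals dual to the right-hand basis. Both are nonzero on $e^{\alpha_jx_j}$, and by maximality no other term merges with the chosen one. So every choice of functionals leaves a nonzero function. Different choices select disjoint sets of right-hand terms. Hence there are at most $\log_2r$ foreign coordinates outside $M$, and at most $k/20+\log_2r$ altogether.

Each right-hand term of $H$ arises from expanding some left-hand term of $H$. It can differ from $\alpha$ only where that term does or at a foreign coordinate. Including the coordinates used earlier, some member of $\mathcal A'$ differs from $\alpha$ in at most

$$k/10+\log_2r+20\log r+1\le k/10+16\log_2r$$

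coordinates. ■

**Lemma 7:** At most $C(N+1)\log r$ interacting features have $N$ or fewer neighbors.

*Proof of Lemma 7:* Greedily choose a set $T$ containing at least a $1/(N+1)$ fraction of these features, no two of them neighbors. For $j\in T$, $f_j$ is a nonconstant function of the features outside $T$. We use the standard fact that a nonzero multilinear polynomial of degree at most $k$ is nonzero on at least a $2^{-k}$ fraction of the cube (Nisan & Szegedy, 1994). By averaging, there are assignments $z,z'$ outside $T$ such that $\lambda_j=f_j(z)$ and $\lambda'_j=f_j(z')$ differ for at least a $2^{-d}$ fraction of $T$. Shrink $T$ to these features, fixing the discarded ones arbitrarily. As functions on $T$,

$$F_A(z,\cdot)\propto e^{\lambda\cdot x}F_B(z,\cdot),\qquad F_A(z',\cdot)\propto e^{\lambda'\cdot x}F_B(z',\cdot).$$

By (F1), the sets $\mathcal A,\mathcal B$ of exponent vectors of the two restricted models are the same for $z$ and $z'$. Write $\approx$ for agreement outside at most $|T|/10+16\log_2r$ coordinates. Starting from any $\alpha^0\in\mathcal A$, four uses of Lemma 6 give $\xi^0,\xi^1\in\mathcal B$ and $\alpha^1,\alpha^2\in\mathcal A$ with

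$$\alpha^0\approx\xi^0+\lambda,\quad\alpha^1\approx\xi^0+\lambda',\quad\alpha^1\approx\xi^1+\lambda,\quad\alpha^2\approx\xi^1+\lambda'.$$

If all four relations held exactly at some $j$, then $\alpha_j^0,\alpha_j^1,\alpha_j^2$ would be an arithmetic progression with nonzero difference. But $\mathcal A$ takes at most two values at $j$. So $|T|\le4|T|/10+64\log_2r$, which proves the lemma. ■

**Lemma 8:** There is $N$, depending only on $d$, such that at most $C\log r$ features have more than $N$ neighbors.

*Proof of Lemma 8:* We take repeated differences of $g$ until it is linear in many features, and then use Lemma 1.

*Step 1: Differences.* Independently give each feature a uniform sign $x_i$ and a uniform label in $\{1,\dots,2^d\}$. This uses $d+1$ random bits per feature. Let $B_t$ be the set of features with label $t$. For $1\le k<d$ and $I\subseteq[k]$, write $x^{(I)}$ for $x$ reversed on $\bigcup_{t\in I}B_t$, and define

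$$\nabla_kf=\sum_{I\subseteq[k]}(-1)^{|I|}f(x^{(I)}).$$

If $f$ has degree $k$, then $\nabla_kf$ is $2^k$ times the sum of those terms of $f$ that have exactly one variable in each of $B_1,\dots,B_k$. In that case it does not depend on the signs in $B_d$. As a function of the random bits, it has degree at most $k(d+1)\le d^2$. It also depends on the sign bit of every feature in a degree-$k$ term of $f$, as we see by labeling that term's features $1,\dots,k$ and all others $d+1$.

*Step 2: Few features are good.* Let

$$\Theta_j=\{u\beta_j^A+v\beta_j^B: u,v\in\mathbb Z,\ |u|,|v|\le2^d\},\qquad R_j=\Theta_j-\Theta_j.$$

Both sets have at most $K=(2^{d+2}+1)^2$ elements. Call $j$ *$k$-good* if $j\in B_d$ and $\nabla_kf_j$, as a function of the signs in $B_d$, is a constant $\lambda_j\notin R_j$.

Let $T$ be the set of $k$-good features, and fix all signs outside $T$. For $j\in T$, $\partial_j$ commutes with $\nabla_k$, so $\nabla_kg$ is affine on $T$ with slopes $\lambda_j$. Exponentiating gives

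$$\prod_{|I|\text{ even}}F_A(x^{(I)})\prod_{|I|\text{ odd}}F_B(x^{(I)})\ \propto\ e^{\lambda\cdot x}\prod_{|I|\text{ odd}}F_A(x^{(I)})\prod_{|I|\text{ even}}F_B(x^{(I)}).$$

Each side is a sum of at most $r^{2^k}$ exponentials. Their exponents at $j$ lie in the disjoint sets $\Theta_j$ and $\Theta_j+\lambda_j$. Lemma 1 gives $|T|\le K2^d\log r$ for every outcome of the random bits.

*Step 3: Few features are rich.* Call $j$ *rich* if fixing some set $H$ of at most $dC_0$ other features turns $f_j$ into a polynomial $f$ of some degree $k\ge1$ for which $\nabla_kf$ can take a value outside $R_j$. Here $C_0=K^2d^2\,2^{Kd^2}$. Note that $k<d$, since $f_j$ has degree less than $d$.

For a rich $j$, with probability at least $c$, feature $j$ has label $d$ and the features in $H$ have label $d+1$ and the required signs. The product $\prod_{v\in R_j}(\nabla_kf-v)$ involves only the other bits. It is not identically zero and has degree at most $Kd^2$, so it is nonzero with probability at least $2^{-Kd^2}$. Thus $j$ is $k$-good with probability at least $c$. Taking expectations in Step 2 and summing over $k$ shows that at most $C\log r$ features are rich.

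*Step 4: Other features have few neighbors.* Nisan & Szegedy (1994) prove that a $\{0,1\}$-valued function of degree $t$ on the cube depends on at most $t2^t$ variables. If a function has degree at most $d^2$ and at most $K$ values, the indicator of each value has degree at most $Kd^2$. Such a function therefore depends on at most $C_0$ variables.

Let $j$ not be rich. Define $N_0=0$ and $N_k=C_0+2^{C_0}N_{k-1}$. We claim that any restriction $f$ of $f_j$ that fixes at most $(d-k)C_0$ features and has degree at most $k<d$ depends on at most $N_k$ features. By induction, we may assume its degree is exactly $k\ge1$. All values of $\nabla_kf$ lie in $R_j$, so by Step 1 the degree-$k$ terms of $f$ involve at most $C_0$ features. Each of the at most $2^{C_0}$ ways of fixing those features lowers the degree. Every other feature relevant to $f$ is relevant to one of these restrictions, and the claim follows. Take $N=N_{d-1}$. ■

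*Proof of Theorem 3:* Lemmas 7 and 8 give $n\le C\log r$. For the upper bound, represent $F_A=e^{q/\gamma}$ by Theorem 1, and let $F_B=1$ have one exemplar and all $s_i=1$. ■

*Proof of Corollary 2:* Let $T=\{i:h_ie_i<0\}$, and fix the other features. Apply Lemma 6 to $F_A\propto e^{h\cdot x/\gamma}F_B$ and the term of $e$. Agreement at $i\in T$ would mean $\beta_i(e_i-e'_i)=h_i/\gamma$ for an exemplar $e'$ of $B$, which forces $h_ie_i\ge0$. So there is no agreement, and $|T|\le|T|/10+16\log_2r$. ■

**Theorem 4:** Error at most $c\,a(q)$ requires $\log r\ge c\,a(q)/(\gamma+L)$, and $Cm(\gamma/\varepsilon)^2e^{b(q)/\gamma}$ exemplars suffice for error $\varepsilon$.

**Lemma 9:** Take any reference case $e$, and let $q_k$ be the homogeneous parts of $q$ in the corresponding variables $y$. Then $a(q)$ and $\max_{k\ge2}\max_y|q_k(y)|$ are within constant factors of each other. Moreover, let $T$ be a uniformly random set of features, and let $q_T$ be obtained by setting $x=e$ outside $T$. Then $a(q_T)\ge c\,a(q)$, except with probability $Ce^{-c\,a(q)/L}$.

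*Proof of Lemma 9:* Contrasts annihilate affine functions, so $a(q)\le4\sum_{k\ge2}\max|q_k|$. Conversely, take $y\in[0,1]^m$ and $0\le s\le\frac12$. Independently put each $i$ into $U$ with probability $sy_i$, into $V$ with probability $sy_i$, and otherwise into neither. The expected contrast at $e$ is

$$q(0)-2q(sy)+q(2sy)=\sum_{k\ge2}(2^k-2)s^kq_k(y).$$

This polynomial in $s$ has degree at most $d$ and is bounded by $a(q)$ on $[0,\frac12]$. Its coefficients are therefore bounded by $Ca(q)$, which proves the first claim.

The partial derivatives of $q$ are bounded by $L$ on $[0,1]^m$. Evaluating them at $sy$ and extracting coefficients in the same way bounds those of $q_k$ by $CL$. Restriction to $T$ preserves the homogeneous decomposition. So the second claim follows from Lemma 3 for the largest $q_k$, together with the first claim for $q$ and $q_T$. ■

*Proof of Theorem 4:* (a) Some exemplar $e$ of $A$ leads on at least a $1/r$ fraction of cases. For uniformly random $T$, (F3) shows that with probability at least $1/r$ it leads throughout the subcube $Q=\{x:x=e\text{ outside }T\}$.

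Next draw $x$ uniformly from $Q$. There is a fixed exemplar $e'$ of $B$ such that, with probability at least $1/r^2$, $e$ leads in $F_A$ throughout $Q$ and $e'$ leads in $F_B$ at $x$. The set $T'=\{i\in T:x_i\ne e'_i\}$ is a uniformly random subset of $T$. Let $Q'\subseteq Q$ be obtained by fixing $T\setminus T'$ to the values of $e'$. By (F3), on this event both exemplars lead throughout $Q'$.

On such a subcube, each of $\log F_A$ and $\log F_B$ is an affine function plus a remainder in $[0,\log r]$. With $\varepsilon=\max|D-q|$, it follows that

$$a(q|_{Q'})\le4\gamma\log r+4\varepsilon$$

with probability at least $1/r^2$. Two applications of Lemma 9 give $a(q|_{Q'})\ge c\,a(q)$, except with probability $Ce^{-c\,a(q)/L}$. Hence either $r^{-2}\le Ce^{-c\,a(q)/L}$ or $c\,a(q)\le4\gamma\log r+4\varepsilon$. Since $r\ge2$, each alternative gives (a) when $\varepsilon/a(q)$ is a small enough constant.

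(b) Write $q=q_0+\sum_i\lambda_iy_i+q_+-q_-$, where $q_\pm$ collect the nonlinear terms and have nonnegative coefficients. For a monomial $y^U=\prod_{i\in U}y_i$, we have $e^{ty^U}=1+(e^t-1)y^U$. Thus $G_\pm=e^{q_\pm/\gamma}$ is a nonnegative combination of monomials. It is at least one everywhere, and its coefficients sum to at most $e^{b(q)/\gamma}$. Lemma 4, with $\delta=\varepsilon/(3\gamma)$, approximates each $G_\pm$ by a positive combination $\sum_Uv_Uy^U$ of at most $Cm(\gamma/\varepsilon)^2e^{b(q)/\gamma}$ monomials.

For each selected $U$, store the case $y=1_U$ with weight $v_U\prod_{i\in U}s_i$. The resulting exemplar model is

$$\Big(\prod_is_i^{y_i}\Big)\sum_Uv_U\prod_{i\in U}s_i^{2(1-y_i)},$$

and the sum tends to $\sum_Uv_Uy^U$ as the $s_i$ tend to zero. Use $G_+$ with $s_i=\eta e^{\lambda_i/\gamma}$ for $A$, and $G_-$ with $s_i=\eta$ for $B$. Multiply the weights of $A$ by $e^{q_0/\gamma}$. As $\eta\to0$, the limiting error in $D$ is at most $2\varepsilon/3$, so a small positive $\eta$ suffices. For shared parameters, include the linear terms in $q_\pm$ and take every $s_i=\eta$. ■

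*Proof of Corollary 3:* By Theorem 4 and $\gamma+L\le(1+L)\gamma$, it is enough to show $a(q)\ge c\,b(q)$. Choose a degree $k\ge2$ whose absolute coefficients sum to at least $b(q)/d$. If they share a sign, then $|q_k(1,\dots,1)|\ge b(q)/d$.

In the other case, say that two degree-$k$ terms conflict if some nonlinear term meets both. Each conflicts with at most $(d\Delta)^2$ others. Greedy coloring gives a family of nonconflicting terms of one sign with total absolute coefficient at least $c\,b(q)$. No other degree-$k$ term lies inside the union of their supports, so $|q_k|\ge c\,b(q)$ at the indicator of that union. In both cases, Lemma 9 completes the proof. ■
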